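# The Optimal Controller Order for Efficient Online Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Bullins, Hazan, Kakade and Singh compete with the best memoryless linear controller by running a controller that stores past disturbances. We show that, for polynomial-time algorithms, this storage is optimal down to the leading constant. In dimension $d$ with stability margin $\gamma$, their method reaches regret $\tilde O(T^{1-\delta})$, for $\delta\le 1/2$, with about $\delta d\log T/\log\frac1{1-\gamma}$ internal states. We prove that reaching this regret with any fixed fraction fewer states, using a stable and slowly varying linear controller, is NP-hard. This holds even for a single convex cost and disturbances known in advance. With unlimited computation, no internal state is needed. We also find the exact threshold when the comparators have real nonnegative spectrum.

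## 1 Introduction

This paper concerns the size of the controller needed to regulate the linear dynamical system
$$x_{t+1}=Ax_t+Bu_t+w_t \tag{1.1}$$
under adversarial disturbances $w_t$ and convex costs $c_t(x_t,u_t)$. Agarwal et al. [1] gave an efficient algorithm with $\tilde O(\sqrt T)$ regret against the best strongly stable gain $u_t=-Kx_t$. It plays *disturbance-action* controllers
$$u_t=-K_0x_t+\sum_{i=1}^H M_t^{[i]}w_{t-i},$$
with $H$ of order $\gamma^{-1}\log T$. The comparator has no internal state, while this controller has $dH$ internal states. We ask how much of this overhead a better algorithm could remove. A lower bound faces two obstacles.

**Challenge 1.** The comparator is itself a perfect solution with no internal state. No approximation or counting argument can therefore apply, and the obstruction has to be computational.

**Challenge 2.** It is not enough to show that the best gain is hard to find. Hardness must persist for controllers of any architecture whose size is just below the point where convex optimization solves the problem.

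**Our contributions.** We associate with the comparator class a constant $\tau$, its *effective memory*, and set
$$m^*=\delta\,\tau\,d\log T .$$
For the class of [1], $\tau=1/\log\frac1{1-\gamma}$. Our results hold for every $\delta\in(0,1/2]$ and $\eta\in(0,1)$.

1. Regret $\mathrm{poly}(d,\log T)\,T^{1-\delta}$ is NP-hard to attain with $(1-\eta)m^*$ internal states, for any stable, slowly varying linear controller. The method of [1], with $H$ tuned, attains it with at most $m^*+d$ states.
2. For comparators with real nonnegative spectrum, as in [6], the threshold is again exactly $m^*$, now with $\tau\sim\frac2{\pi^2}\log\frac1\gamma$.
3. In particular, the cost of the best gain in hindsight is NP-hard to approximate to within $\mathrm{poly}(d)\,T^{1-\delta}$. The authors of [1] remark that they know of no semidefinite program for this problem. No efficient one exists unless P = NP.

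The hard instances have $A=0$, $B=I$, one fixed cost and periodic disturbances.

## 2 Related Work

**Online Control:** For quadratic costs and stochastic noise, Cohen et al. [7] obtain $O(\sqrt T)$ regret through a semidefinite relaxation. The bounds of [1] were improved by Kumar, Dean and Kleinberg [15] and by Xu [20], who also prove statistical lower bounds. Brahmbhatt et al. [6] use spectral filters to cut the number of parameters when the spectrum is real. These works give no computational lower bound on the size of the controller.

**Hardness of Controller Synthesis:** The closest result we know is due to Minasyan et al. [18], who show that offline optimization over state feedback is NP-hard for *time-varying* systems. Static *output* feedback stabilization is NP-hard, both with bounded gains [5] and without [2, 16]. We treat a time-invariant, fully observed system, and allow the solver a much larger controller than the comparator.

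**Improper Learning:** Pitt and Warmuth [19] showed that finding an automaton consistent with given data stays hard when extra states are allowed. Our question is analogous. Our first step, from Label Cover to sparse solutions of linear equations, follows Arora et al. [3].

**Realization Theory:** We use three classical tools: the Hankel rank bound on the order of a system, the equality of the Hankel singular values of an all-pass filter [13], and Takenaka–Malmquist filters [14]. The extremal problem defining $\tau$ appears in the theory of widths [11]. Delay lines are a standard example of long memory, used for instance in [17].

## 3 Problem Setting

### 3.1 Interaction Model

The system (1.1) is known, starts from $x_0=0$ and runs for $t=0,\dots,T-1$. States lie in $\mathbb R^d$, and controls have dimension at most $d$. The total cost is $J_T=\sum_t c_t(x_t,u_t)$.

**Definition 3.1 (Schedule).** A *schedule of order $m$* is a sequence of matrices $\Theta_0,\dots,\Theta_{T-1}$ that acts through an internal state $s_t\in\mathbb R^m$, with $s_0=0$:
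$$\begin{pmatrix}u_t\\ s_{t+1}\end{pmatrix}=\Theta_t\begin{pmatrix}x_t\\ s_t\end{pmatrix}.$$
Its closed-loop matrices are $\mathcal A_t=\operatorname{diag}(A,0)+\operatorname{diag}(B,I)\Theta_t$. It is *$\Lambda$-stable* if
$$\|\mathcal A_{t-1}\cdots\mathcal A_j\|\le\Lambda(1-1/\Lambda)^{t-j}\qquad(0\le j\le t\le T).$$
Its *movement* is $\mathrm{Mov}=\sum_{t=1}^{T-1}\min\{1,\|\Theta_t-\Theta_{t-1}\|\}$.

Order is meaningful only if movement is limited, since any control can be written as $-K_tx_t$ when $x_t\ne0$. Our definition accommodates both small gradient steps and occasional arbitrary jumps. The memory of the learner that chooses the $\Theta_t$ is not counted.

### 3.2 Assumptions

Fix $\kappa\ge2$ and a rational $\gamma\in(0,1)$, and put $\rho=1-\gamma$.

**Definition 3.2.** The class $\mathcal K_{\rm all}$ of $(\kappa,\gamma)$-strongly stable gains [1, 7] consists of those $K$ for which $A-BK=XDX^{-1}$ with $\|D\|\le\rho$ and $\|K\|,\|X\|,\|X^{-1}\|\le\kappa$. The subclass $\mathcal K_{\rm real}$ also requires $D$ to be diagonal and nonnegative.

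**Assumption 3.3.** We have $\|A\|,\|B\|\le\kappa$ and $\|w_t\|\le1$. The costs are convex and $1$-Lipschitz. Some $K_0\in\mathcal K_{\rm all}$ is known.

Throughout, $\mathcal K$ is either of the two classes.

### 3.3 Regret Formulation

Let $\mathrm{Regret}=J_T-\min_{K\in\mathcal K}J_T(K)$. An algorithm *attains exponent $\delta$ with order $m(d,T)$* if there is a constant $r$ for which the following holds on every instance. Its controls are generated by an $O((d\log T)^r)$-stable schedule of order at most $m(d,T)$, which it outputs, and
$$\mathbb E[\mathrm{Regret}+\mathrm{Mov}]=O\big((d\log T)^r\,T^{1-\delta}\big).$$

### 3.4 Proof Techniques and Overview

**Few Delay Lines or Many:** A strongly stable closed loop can use $h$ coordinates to delay a signal by $h$ steps, attenuating it by $\rho^h$. The delayed signal matters at accuracy $T^{-\delta}$ as long as $h<\delta\tau\log T$. Our cost demands such a delay at nearly every coordinate $i$, with an amplitude $y_i$. The controller may choose the vector $y$ from a given affine space. If $y$ is very sparse, the delay lines fit into spare coordinates of the plant, and a static gain suffices. If $y$ is dense, almost $dh$ states are needed.

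**From Label Cover to Density:** We hash the labels of a Label Cover instance. A satisfying labeling gives a sparse $y$. If the instance has small value, almost every entry of every feasible $y$ is bounded away from zero.

### 3.5 Roadmap

Section 4 collects the tools and states the upper bounds, which are proved in the appendix. Section 5 gives the construction, the main theorem and its proof, and then the supporting lemmas.

## 4 Preliminaries

### 4.1 Notation

Norms are Euclidean or spectral, and logarithms are natural. Constants may depend on $\kappa,\gamma,\delta,\eta,r$. The reduction takes $T=n^\beta$, where $n$ is the input size and $\beta$ is a large integer constant. **Exponents written $n^{O(1)}$ never depend on $\beta$.** We assume $n$ is large in terms of $\beta$, so that, for example, $\log^2T\le n$.

### 4.2 Effective Memory

Write $b_\lambda(z)=(z-\lambda)/(1-\lambda z)$. For $\mathcal K_{\rm all}$ set $Z_h=\rho^h$. For $\mathcal K_{\rm real}$ set
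$$Z_h=\min_{\lambda_1,\dots,\lambda_h\in[0,\rho]}\ \max_{z\in[0,\rho]}\ \prod_{a=1}^h|b_{\lambda_a}(z)|.$$
In both cases $Z_{h+h'}\le Z_hZ_{h'}$. Also $(\rho/4)^h\le Z_h\le\rho^h$, using Chebyshev's bound for monic polynomials. By Fekete's lemma there is a $\tau\in(0,\infty)$, the *effective memory*, with
$$\lim_h Z_h^{1/h}=\inf_h Z_h^{1/h}=e^{-1/\tau}. \tag{4.1}$$
For $\mathcal K_{\rm real}$, Zolotarev's solution of this extremal problem gives $\tau\sim\frac2{\pi^2}\log\frac1\gamma$ as $\gamma\to0$ (see [4]). Our proofs use only (4.1).

### 4.3 Label Cover and Anti-Concentration

A Label Cover instance is a bipartite multigraph $(U,V,E)$ with $|U|,|V|,|E|\le n$, together with a partial map $\pi_e:[n]\to[n]$ for each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. The *value* is the largest fraction of edges that one labeling satisfies.

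**Fact 4.1** (Dinur and Steurer [9, Corollary 1.4]). It is NP-hard to distinguish value $1$ from value at most $1/\log^2n$.

**Fact 4.2** (Erdős [10]). Suppose at least $s$ of the reals $a_i$ have $|a_i|\ge\theta>0$, and the $\chi_i\in\{0,1\}$ are independent and uniform. Then $\sum_i\chi_ia_i$ lies in any given open interval of length $\theta$ with probability at most $s^{-1/2}$.

**Fact 4.3** (Diakonikolas et al. [8]). For each $\epsilon>0$ there is a $k$, depending only on $\epsilon$, such that replacing independent uniform bits by $k$-wise independent uniform bits changes the probability of any halfspace by at most $\epsilon$.

For constant $k$, standard constructions give $n$ such bits on a uniform sample space of size $n^{O(1)}$.

### 4.4 Upper Bounds

**Theorem 4.4.** Let $\delta\in(0,1/2]$ and $\eta>0$.

(a) A polynomial-time online algorithm, given subgradients of the costs, attains exponent $\delta$ with order $(1+\eta)m^*+O(d)$. For $\mathcal K_{\rm all}$, order $m^*+d$ suffices.

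(b) With no limit on running time, a randomized online algorithm attains exponent $1/2$ with order $0$ against oblivious adversaries.

Part (a) is the method of [1], with other filters replacing the delays in the case of $\mathcal K_{\rm real}$. Part (b) is a standard application of experts algorithms. It shows that the barrier below is purely computational.

## 5 Construction & Main Result

Put $\epsilon=\eta/6$, $T=n^\beta$ and $N=\lceil\log^2T\rceil$. Choose an integer $h$ with
$$(1-2\epsilon)\delta\tau\log T\le h\le(1-\epsilon)\delta\tau\log T,$$
and let $q=2\lceil h/\epsilon\rceil$. From a Label Cover instance we build a control instance with $A=0$ and $B=I$.

**Construction 1.**

1. *Ingredients.* Lemma 5.3 supplies affine equations $\mathcal E$ in a vector $\alpha\in\mathbb R^{d_0}$, and linear forms $y_i(\alpha)$ indexed by $i=(G,a)\in\mathcal G\times\mathbb Z_q$. Duplicate all groups $G\in\mathcal G$ equally until $|\mathcal G|\ge d_0+2$. Write $i^+=(G,a+1)$. Lemma 5.4 supplies numbers $g_1,g_2,\ldots\in[-1,1]$.

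2. *Coordinates.* The state has $d_0$ *reference* coordinates, one *port* for each index $i$, $h$ *hidden* coordinates for each group, and two *pointer* coordinates. Thus $d=n^{O(1)}$. At most $2h|\mathcal G|\le\epsilon q|\mathcal G|$ coordinates are not ports, so there are at least $(1-\epsilon)d$ ports. Put $\Lambda=(d\log T)^r$.

3. *Tests.* A test consists of a pattern $\xi_1,\dots,\xi_{2N}\in\mathbb R^d$ and a real affine function $\ell(x)$. Unspecified $\xi_k$ are zero. Let $\mathbf 1$ be the indicator of the reference coordinates. For all ports $i$ and lags $1\le k\le2N$, include the following tests.
   - (T1) The pattern is $\xi_1=\mathbf 1/\rho$. The function $\ell$ is any coordinate of $x^{\rm port}$, or the residual of any equation of $\mathcal E$ at $x^{\rm ref}$.
   - (T2) The pattern is $\xi_k=e_i$. The function $\ell$ is any coordinate of $x^{\rm ref}$.
   - (T3) The pattern is the sum of the previous two. The function $\ell$ is any coordinate of $x^{\rm port}-g_k\,y_i(x^{\rm ref})\,e_{i^+}$.

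   Number the tests $(\xi^j,\ell_j)$ by $j=1,\dots,\nu$, where $\nu=n^{O(1)}$.

4. *Pointers.* Let $p_j$ equal $\big(\frac{1-a^2}{1+a^2},\frac{2a}{1+a^2}\big)$ on the pointer coordinates, with $a=j/\nu$, and zero elsewhere. These are unit vectors with $0\le\langle p_j,p_l\rangle\le1-\frac1{2\nu^2}$ for $j\ne l$.

5. *Disturbances.* Episode $(j,\pm)$ consists of $\lceil\Lambda N\rceil$ zeros followed by $\xi^j_{2N},\dots,\xi^j_1,\pm p_j$. The state immediately after its last disturbance is its *reading*. A *cycle* runs all $2\nu$ episodes and has length $Q=n^{O(1)}$. Repeat the cycle until time $T$. Let $W=n^{O(1)}$ be an integer bound on the norms of these disturbances.

6. *Cost.* Choose a rational $\zeta\ge n^{-O(1)}$ such that $\zeta|\ell_j(x)|\le\frac1{2\nu^2}$ for all $j$ and all $\|x\|\le2W/\gamma$. In every round the cost is
$$c(x)=\max\Big\{0,\ \max_j\big(\zeta|\ell_j(x)|+|\langle p_j,x\rangle|-1\big)\Big\}.$$

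The cost is convex, piecewise linear and $n^{O(1)}$-Lipschitz. For $d\times d$ matrices $\Phi_1,\Phi_2,\dots$, we call $\ell_j(\sum_k\Phi_k\xi^j_k)$ the *outcome* of test $j$.

**Theorem 5.1 (Main Theorem).** Fix $\delta,\eta\in(0,1)$ and $r\ge1$, and write $\Lambda=(d\log T)^r$. Consider instances satisfying Assumption 3.3 with $A=0$, $B=I$, a single nonnegative piecewise linear cost, and explicitly listed disturbances. It is NP-hard to distinguish between the following cases.

- **Yes:** some $K\in\mathcal K$ has $J_T(K)\le1$.
- **No:** every $\Lambda$-stable schedule of order at most $(1-\eta)m^*$ has $J_T+\mathrm{Mov}>\Lambda T^{1-\delta}$.

*Proof.* Construction 1 runs in time polynomial in $T$. To meet Assumption 3.3, replace $w_t$ by $w_t/W$ and $c(x)$ by $c(Wx)/C$, for a suitable integer $C=n^{O(1)}$. By linearity, this divides the cost of every schedule by $C$. We analyze the unscaled instance.

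*Value 1.* Lemma 5.5 gives $K=-L\in\mathcal K$ such that all outcomes of $\Phi_k=L^k$ vanish. It also gives $\|L^k\|\le2\rho^k$, so all states have norm at most $2W/\gamma$.

The pointer rows of $L$ are zero, so the pointer part of $x_t$ equals that of $w_{t-1}$. Hence the cost vanishes except at readings. At the reading of episode $(j,\pm)$, the terms of $c$ with index $l\ne j$ are nonpositive, so the cost is $\zeta|\ell_j(x_t)|$. Earlier episodes contribute $O(W\rho^N)=T^{-\omega(1)}$ to this state. Since the outcome is zero, the cost is $T^{-\omega(1)}$. Thus $J_T(K)\le1$.

*Value at most $1/\log^2n$.* Suppose a $\Lambda$-stable schedule of order $m\le(1-\eta)m^*$ has $J_T+\mathrm{Mov}\le C\Lambda T^{1-\delta}$. There are at least $T/(2Q)$ cycles whose readings all occur before time $T$. One of them, starting at some $t_0$, satisfies
$$\sum_{t=t_0+1}^{t_0+Q}\Big(c(x_t)+\min\{1,\|\Theta_t-\Theta_{t-1}\|\}\Big)\le\Delta:=2QC\Lambda T^{-\delta}=n^{O(1)}T^{-\delta}.$$
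For large $\beta$ we have $\Lambda^2\Delta\le1/2$. Then $\Theta:=\Theta_{t_0}$ satisfies $\|\Theta_t-\Theta\|\le\Delta$ throughout the cycle.

We compare the schedule with the frozen matrix $\Theta$. Here $\mathcal A_t=\Theta_t$, and
$$\Theta_{t+k-1}\cdots\Theta_t-\Theta^k=\sum_{i=0}^{k-1}\Theta_{t+k-1}\cdots\Theta_{t+i+1}\,(\Theta_{t+i}-\Theta)\,\Theta^i .$$
For products within the cycle, stability bounds the right side by $\Lambda^2\Delta\max_{i<k}\|\Theta^i\|$. Induction on $k$ gives $\|\Theta^k\|\le2\Lambda$ for $k\le Q$. The difference therefore has norm at most $2\Lambda^3\Delta$.

Let $\Phi_k$ be the upper left $d\times d$ block of $\Theta^k$, and let $\bar x_j=\sum_k\Phi_k\xi_k^j$. Disturbances from earlier episodes contribute at most $W\Lambda^2e^{-N}=T^{-\omega(1)}$ to a reading. So, in this cycle, the reading of episode $(j,\pm)$ is within $n^{O(1)}T^{-\delta}$ of $\bar x_j\pm p_j$.

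For at least one sign, $|\langle p_j,\bar x_j\pm p_j\rangle|\ge1$. Since $\ell_j$ ignores the pointer coordinates, that sign gives $c(\bar x_j\pm p_j)\ge\zeta|\ell_j(\bar x_j)|$. The actual reading costs at most $\Delta$, and $c$ is $n^{O(1)}$-Lipschitz. Hence
$$|\ell_j(\bar x_j)|\le n^{O(1)}T^{-\delta}\qquad\text{for every }j.$$
By Lemma 5.6, some outcome has magnitude at least $n^{-O(1)}T^{-(1-\epsilon)\delta}$. Therefore $n^{\beta\epsilon\delta}\le n^{O(1)}$, which is false for a sufficiently large constant $\beta$. ∎

**Corollary 5.2.** Unless NP = RP, no randomized algorithm running in time polynomial in the instance size attains exponent $\delta$ with order $(1-\eta)m^*$. This holds even if it is given all costs and disturbances in advance. For deterministic algorithms, P ≠ NP suffices.

*Proof.* Suppose the algorithm's guarantee holds with constant $r$, and apply Theorem 5.1 with $r+1$. Run the algorithm and evaluate $J_T+\mathrm{Mov}$ to within $1$. In the No case this quantity always exceeds $\Lambda T^{1-\delta}$. In the Yes case it is nonnegative with expectation $o(\Lambda T^{1-\delta})$. By Markov's inequality, it is then below $\frac12\Lambda T^{1-\delta}$ with probability $1-o(1)$. ∎

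Every $K\in\mathcal K$ is an $O(1)$-stable schedule with order and movement zero. So Theorem 5.1 also gives the third result stated in the introduction.

### 5.1 Sparse and Dense Solutions

**Lemma 5.3.** In time $n^{O(1)}$ one can construct affine equations $\mathcal E$ with coefficients in $\{0,\pm1\}$, and forms $y_{G,a}(\alpha)$ for $(G,a)\in\mathcal G\times\mathbb Z_q$, with the following properties. Each form is a sum of at most $n$ coordinates of $\alpha$.

(a) If the value is $1$, some $0/1$ vector $\alpha$ solves $\mathcal E$ and makes exactly one form in each group equal to $1$ and the others $0$.

(b) Suppose the value is at most $1/\log^2n$ and a real vector $\alpha$ satisfies each equation to within $1/(4n)$. Then at least a $1-2\epsilon$ fraction of the forms have $|y_{G,a}(\alpha)|\ge1/(8n^2)$.

*Proof.* There is a variable $\alpha_v(l)$ for each vertex $v\in U\cup V$ and label $l\in[n]$. The equations are
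$$\sum_l\alpha_v(l)=1\quad(v\in V),\qquad\alpha_v(l')=\sum_{l:\,\pi_e(l)=l'}\alpha_u(l)\quad(e=(u,v)\in E,\ l'\in[n]).$$

Take a prime $P\in[n,2n]$. For independent uniform $a_0,a_1\in\mathbb Z_P$, let
$$\phi(l)=\big((a_0+a_1l)\bmod P\big)\bmod(q/2).$$
These values are pairwise independent, and each residue has probability at least $\lfloor2P/q\rfloor/P\ge1/q$. Independently, let $\chi(l)$ be the bits of Fact 4.3 for error $\epsilon/8$. Let $\mathcal F$ be the multiset of the $n^{O(1)}$ resulting maps $f=2\phi+\chi:[n]\to\mathbb Z_q$. Set $\mathcal G=E\times\mathcal F$ and
$$y_{(e,f),a}(\alpha)=\sum_{l:\,f(l)=a}\alpha_u(l)\qquad\text{for }e=(u,v).$$
For (a), take the indicator vector of a satisfying labeling.

For (b), put $\theta=1/(4n^2)$ and $I_u=\{l:|\alpha_u(l)|\ge\theta\}$. Each $v\in V$ has a label $l_v$ with $|\alpha_v(l_v)|\ge1/(2n)$. For every edge $e=(u,v)$, the corresponding sum over $\pi_e^{-1}(l_v)$ then has magnitude at least $1/(4n)$. So $I_u$ meets $\pi_e^{-1}(l_v)$.

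Label each $v$ by $l_v$ and each non-isolated $u$ by a uniform element of $I_u$. An edge with $|I_u|<s$ is satisfied with probability at least $1/s$. Such edges therefore form a fraction at most $s/\log^2n$. Take $s=8q/\epsilon^2$. Since $q=O(\beta\log n)$, this fraction is at most $\epsilon$ for large $n$.

Fix any other edge and any $a\in\mathbb Z_q$. The number of $l\in I_u$ with $\phi(l)=\lfloor a/2\rfloor$ has mean at least $8/\epsilon^2$ and variance at most its mean. By Chebyshev's inequality, it is below $4/\epsilon^2$ with probability at most $\epsilon^2/2\le\epsilon/4$.

Condition on a $\phi$ for which this number is at least $4/\epsilon^2$. With fully independent bits, Fact 4.2 would bound the probability of $|y_{(e,f),a}|<\theta/2$ by $\epsilon/2$. This event is a difference of two nested halfspaces, so using the bits $\chi$ adds at most $\epsilon/4$. The total probability over $f$ is at most $\epsilon$. Averaging over edges and over $a$ proves (b). ∎

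### 5.2 A Memory Gadget

**Lemma 5.4.** In time polynomial in $T$ one can construct a rational matrix $L_0$, acting on coordinates *in*, *out* and $h$ hidden coordinates, with the following properties.

(a) For the plant $A=0$, $B=I$ we have $-L_0\in\mathcal K$. Moreover $\|L_0^k\|\le2\rho^k$.

(b) For $k\ge1$, row *in* and column *out* of $L_0^k$ vanish. Its (*out*, *in*) entry $g_k$ satisfies $|g_k|\le\rho^k$.

(c) The Hankel matrix $\Gamma=(g_{i+j-1})_{i,j=1}^N$ has $h$ singular values that are at least $n^{-O(1)}e^{-h/\tau}$.

*Proof for $\mathcal K_{\rm all}$.* Take a directed path with $h$ edges from *in* to *out* through hidden coordinates, and give each edge weight $\rho$. Then $\|L_0\|=\rho$ and $g_k=\rho^h\mathbf 1_{k=h}$. So $\Gamma$ has $h$ singular values equal to $\rho^h=e^{-h/\tau}$.

*Proof for $\mathcal K_{\rm real}$.* We replace the delay by an all-pass filter. Start with distinct points $\lambda_1,\dots,\lambda_h$ of the grid $\{\rho j/T^2:1\le j\le T^2\}$. While moving one point to another grid point at least doubles
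$$\prod_a\lambda_a\prod_{a<l}|b_{\lambda_a}(\lambda_l)|,$$
make that move. This product starts at or above $(\rho/T^2)^{h^2}$ and never exceeds $1$. The process therefore stops after $O(h^2\log T)$ moves.

Let $\tilde b_a(z)=z\prod_{l\ne a}b_{\lambda_l}(z)$. At termination, $|\tilde b_a(\lambda_a)|$ is at least half the maximum of $|\tilde b_a|$ on the grid. On $[0,\rho]$ this function is $O(h)$-Lipschitz, and its maximum modulus is at least $Z_h\ge e^{-h/\tau}\ge1/T$. Hence $|\tilde b_a(\lambda_a)|\ge e^{-h/\tau}/4$. With $b=\prod_ab_{\lambda_a}$, the numbers
$$R_a=\frac1{\lambda_ab'(\lambda_a)}=\frac{1-\lambda_a^2}{\tilde b_a(\lambda_a)}$$
thus satisfy $R:=\max_a|R_a|\le4e^{h/\tau}$.

Define $v,v'\in\mathbb R^h$ by $v_a=R_a/(4hR)$ and $v'_a=1/(4h)$. Ordering the coordinates as (*in*, hidden, *out*), put
$$X=\begin{pmatrix}1&0&0\\-v&I&0\\0&v'^\top&1\end{pmatrix},\qquad L_0=X\operatorname{diag}(0,\lambda_1,\dots,\lambda_h,0)\,X^{-1}.$$
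Since $\|X-I\|\le1/4$, we have $\|X\|\le5/4$ and $\|X^{-1}\|\le4/3$. This gives (a). For $k\ge1$,
$$L_0^k=\begin{pmatrix}0\\I\\v'^\top\end{pmatrix}\operatorname{diag}(\lambda_a^k)\begin{pmatrix}v&I&0\end{pmatrix},$$
which gives (b). By the residue theorem,
$$16h^2R\,g_k=\sum_a\frac{\lambda_a^{k-1}}{b'(\lambda_a)}=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{z^{k-1}}{b(z)}\,dz .$$

Identify a power series with its coefficient vector in $\ell_2$. The infinite Hankel matrix $\Gamma_\infty=(g_{i+j-1})_{i,j\ge1}$ then satisfies
$$16h^2R\ \tilde f^\top\Gamma_\infty f=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{f(z)\tilde f(z)}{b(z)}\,dz .$$
For a real polynomial $P$ of degree below $h$, take
$$f(z)=\frac{P(z)}{\prod_a(1-\lambda_az)},\qquad\tilde f(z)=\frac{z^{h-1}P(1/z)}{\prod_a(1-\lambda_az)}.$$
On the unit circle $|b|=1$ and $\tilde f/b=\bar f/z$. So $\|\tilde f\|=\|f\|$, and the integral equals $\|f\|^2$. Hence $\|\Gamma_\infty f\|\ge\|f\|/(16h^2R)$ on a space of dimension $h$.

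It follows that $\Gamma_\infty$ has $h$ singular values that are at least $e^{-h/\tau}/(64h^2)$. Truncating to $\Gamma$ changes them by $O(\rho^N)=T^{-\omega(1)}$, which proves (c). ∎

### 5.3 Sufficiency of a Static Gain

**Lemma 5.5.** If the value is $1$, there is a matrix $L$ with $-L\in\mathcal K$, $\|L^k\|\le2\rho^k$ and zero pointer rows, such that all outcomes of $\Phi_k=L^k$ vanish.

*Proof.* Take $\alpha$ from Lemma 5.3(a). Each group has one port $i$ with $y_i(\alpha)=1$. Place a copy of $L_0$ on that group's hidden coordinates, with *in* $=i$ and *out* $=i^+$. Place $\rho\operatorname{diag}(\alpha)$ on the reference coordinates, and zero elsewhere.

These blocks occupy disjoint coordinates. So $L$ is their direct sum and inherits the bounds of Lemma 5.4(a).

The vector $L\mathbf 1/\rho$ equals $\alpha$ on the reference coordinates and vanishes elsewhere, which gives (T1). For any port $i$, Lemma 5.4(b) shows that $L^ke_i$ has reference part zero and port part $g_ky_i(\alpha)e_{i^+}$. This gives (T2) and (T3). ∎

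### 5.4 Bounding the Order

**Lemma 5.6.** Suppose the value is at most $1/\log^2n$. Let $\Theta$ be any real square matrix of size $d+m$ with $m\le(1-\eta)m^*$, and let $\Phi_k$ be the upper left $d\times d$ block of $\Theta^k$. Then some outcome has magnitude at least $n^{-O(1)}T^{-(1-\epsilon)\delta}$.

*Proof.* Let $\theta$ be the largest magnitude of an outcome. We may assume $\theta\le1/(4n)$. Put $\alpha=(\Phi_1\mathbf 1/\rho)^{\rm ref}$. By (T1), Lemma 5.3(b) applies to $\alpha$. Define a matrix $Y$ on the ports by $Ye_i=y_i(\alpha)e_{i^+}$. Its singular values are the numbers $|y_i(\alpha)|$.

The state examined by (T3) is $\Phi_1\mathbf 1/\rho+\Phi_ke_i$. By (T2), its reference part is entrywise within $\theta$ of $\alpha$. By (T1), its port part is entrywise within $\theta$ of $(\Phi_ke_i)^{\rm port}$. So the port-to-port block $\Phi_k^{\rm port}$ is entrywise within $(n+2)\theta$ of $g_kY$. The block Hankel matrix $\mathcal H=(\Phi^{\rm port}_{i+j-1})_{i,j=1}^N$ therefore satisfies
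$$\|\mathcal H-\Gamma\otimes Y\|\le Nd(n+2)\,\theta. \tag{5.1}$$

Since $\Theta^{i+j-1}=\Theta^i\Theta^{j-1}$, the matrix $\mathcal H$ factors through $\mathbb R^{d+m}$. For large $n$,
$$\operatorname{rank}\mathcal H\le d+(1-6\epsilon)m^*<(1-5\epsilon)m^*.$$

The singular values of $\Gamma\otimes Y$ are the products of those of its factors. By Lemmas 5.3(b) and 5.4(c), at least
$$h\,(1-2\epsilon)(1-\epsilon)\,d\ \ge\ (1-5\epsilon)m^*$$
of them are at least $n^{-O(1)}e^{-h/\tau}\ge n^{-O(1)}T^{-(1-\epsilon)\delta}$. Any matrix of smaller rank is at least this far from $\Gamma\otimes Y$. The claim now follows from (5.1). ∎

## 6 Conclusion

For stable, slowly varying linear controllers, the order needed to reach regret $\tilde O(T^{1-\delta})$ in polynomial time has a sharp threshold at $\delta\tau d\log T$. The convex relaxation of [1] meets this threshold, although with unlimited computation no internal state is necessary.

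The theorem concerns the dimension of the controller's state. It does not bound the number of trainable parameters, and it does not cover nonlinear controllers. Our instances take $T$ to be a large polynomial in $d$ and use a nonquadratic cost. We do not know the threshold for a fixed quadratic cost.

## A Proof of Theorem 4.4

In this appendix $\Pi$ denotes a polynomial in $d$ and $\log T$ that may change from line to line.

**Part (a).** Choose $b=\prod_{a=1}^hb_{\lambda_a}$, with all $\lambda_a\in[0,\rho]$, such that $\|b(A-BK)\|\le\kappa^2T^{-\delta}$ for every $K\in\mathcal K$. For $\mathcal K_{\rm all}$, take $b(z)=z^h$ with $h=\lceil\delta\tau\log T\rceil$. For $\mathcal K_{\rm real}$, by (4.1), a power of one fixed product with rational zeros works with $h\le(1+\eta)\delta\tau\log T+O(1)$.

*Filters.* Let $\psi_a(z)=(1-\lambda_az)^{-1}\prod_{l<a}b_{\lambda_l}(z)$. Reading $z$ as the unit delay, define $f_{a,t}=(\psi_a(z)w)_{t-1}$, and stack these vectors into $f_t\in\mathbb R^{dh}$. When $b=z^h$, they are the last $h$ disturbances.

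The relations $(1-\lambda_1z)\psi_1=1$ and $(1-\lambda_az)\psi_a=(z-\lambda_{a-1})\psi_{a-1}$ give a recursion $f_{t+1}=Ff_t+Gw_t$. Here $F$ is block lower triangular and $\|G\|\le\sqrt h$. The diagonal blocks of $(I-zF)^{-1}$ are $(1-\lambda_az)^{-1}I$, and block $(a,l)$ for $a>l$ is
$$\frac{z(1-\lambda_l^2)}{(1-\lambda_lz)(1-\lambda_az)}\prod_{l<j<a}b_{\lambda_j}(z)\;I.$$
On $|z|=1+\gamma/(2h)$ we have $|1-\lambda_jz|\ge\gamma/2$ and $|b_{\lambda_j}(z)|\le1+O(1/h)$. All blocks are therefore $O(1)$ on this circle. Cauchy's estimate gives
$$\|F^k\|\le O(h)\,\big(1+\gamma/(2h)\big)^{-k},\qquad\text{and hence}\qquad\|f_t\|\le\Pi. \tag{A.1}$$

*Approximation.* Telescoping the identity $1-b_\lambda(z)b_\lambda(y)=\frac{(1-\lambda^2)(1-zy)}{(1-\lambda z)(1-\lambda y)}$ yields
$$\frac1{1-zy}=\sum_a(1-\lambda_a^2)\psi_a(y)\psi_a(z)+\frac{b(y)b(z)}{1-zy}.$$
Substitute $y=L:=A-BK$. The trajectory $x^K$ of the gain $K$ then satisfies
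$$x_t^K=\sum_a(1-\lambda_a^2)\psi_a(L)f_{a,t}+\varepsilon_t,\qquad\varepsilon=b(L)\,b(z)\,x^K.$$
The filter $b(z)$ is a causal isometry of $\ell_2$, and $\|x^K_t\|=O(1)$. By Cauchy–Schwarz, $\sum_{t<T}\|\varepsilon_t\|=O(T^{1-\delta})$.

Let $(x_t(M),u_t(M))$ be the trajectory of the fixed policy $u_t=-K_0x_t+Mf_t$. Let $M^K$ have blocks $(1-\lambda_a^2)(K_0-K)\psi_a(L)$. Each block has norm $O(1)$, so $\|M^K\|_F\le\Pi$. The gain $K$ acts as the policy $M^K$ with the extra input $(K_0-K)\varepsilon_t$. Since $K_0$ is strongly stable, their total costs differ by $O(T^{1-\delta})$.

*Learning.* The losses $M\mapsto c_t(x_t(M),u_t(M))$ are convex and $\Pi$-Lipschitz. Run projected online gradient descent with step $T^{-1/2}$ on a Frobenius ball of radius $\Pi$ containing every $M^K$. Its regret on these losses is at most $\Pi\sqrt T$, and $\|M_{t+1}-M_t\|_F\le\Pi/\sqrt T$. Play $u_t=-K_0x_t+M_tf_t$. Then
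$$x_t-x_t(M_t)=\sum_{k=1}^t(A-BK_0)^{k-1}B\,(M_{t-k}-M_t)f_{t-k}$$
has norm at most $\Pi/\sqrt T$. So does $u_t-u_t(M_t)=-K_0(x_t-x_t(M_t))$. The control regret is therefore at most $\Pi\sqrt T+O(T^{1-\delta})$.

*Order, movement and stability.* Set $s_t=f_t-Gx_t$. Then $s_{t+1}=Ff_t-G(Ax_t+Bu_t)$, so the algorithm runs a schedule of order $dh$. Its matrices are $\Pi$-Lipschitz affine functions of $M_t$, which gives $\mathrm{Mov}\le\Pi\sqrt T$. The change of variables to $(x,f)$ has condition number at most $\Pi$, and turns the closed loop into
$$\begin{pmatrix}A-BK_0&BM_t\\0&F\end{pmatrix}.$$
By (A.1), a product of $k$ such matrices has norm at most $\Pi(k+1)(1+\gamma/(2h))^{-k}$. The schedule is thus $\Pi$-stable.

**Part (b).** For $K,K'\in\mathcal K$, strong stability gives $|J_T(K)-J_T(K')|=O(T\|K-K'\|)$. It therefore suffices to compete with a $1/T$-net of $\mathcal K$, which has size $T^{O(d^2)}$.

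Divide time into blocks of a constant length $k$ with $\kappa^2\rho^k\le1/2$. Treat each gain in the net as an expert, whose loss on a block is the cost of its own trajectory there. These losses differ between experts by $O(1)$. For $S$ experts with bounded losses and an oblivious adversary, the algorithm of [12] has expected regret and expected number of switches $O(\sqrt{T\log S})$. Here this is $O(d\sqrt{T\log T})$.

Play the selected gain throughout each block. Every full block contracts by $1/2$, so this schedule of order $0$ is $O(1)$-stable. Each switch changes the gap between the actual state and the selected expert's state by $O(1)$. By stability, it adds $O(1)$ to the total cost, and it adds at most $1$ to the movement. ∎
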